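# The Price of Acceleration in Unrolled Dictionary Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Unrolled dictionary learning trains a dictionary by backpropagating through $T$ iterations of a sparse coding solver. The encoder should converge quickly, and its Jacobian should stay small. We determine how these requirements trade off. Consider any continuous, piecewise smooth network that accesses a smooth convex loss through $T$ evaluations of its value and gradient. If its normalized Jacobian is at most $M\ge 6T$, then the best achievable worst-case error is
$$\Theta\!\left(\frac{1}{T\,\min\{T,\ \log(M/T)\}}\right).$$
Thus a speed-up by a factor $K$ over ISTA costs a factor $e^{\Theta(K)}$ in the Jacobian, whatever the architecture and however its parameters were learned. The optimum is attained by applying momentum at only a few layers. We then show how to avoid this cost by using the structure of dictionary learning. An unrolled primal–dual encoder has error $O(1/T^2)$ and Jacobian $O(T^2)$ for every dictionary and input, without incoherence or support recovery. For the lasso, it has the same cost per layer as FISTA, whose Jacobian can be exponential in $T$ even for well-conditioned dictionaries.

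## 1 Introduction

Dictionary learning seeks a matrix $D\in\mathbb R^{m\times p}$ under which data $x\in\mathbb R^m$ have sparse codes. The code is a minimizer of
$$F(z)=\mathcal L_x(z,D)+\lambda\|z\|_1,\qquad \mathcal L_x(z,D)=\varphi(Dz)-\langle x,Dz\rangle. \tag{1}$$
The choice $\varphi=\frac12\|\cdot\|^2$ gives the lasso, up to an additive constant. Other choices model exponential-family data (Tolooshams et al., 2020). For example, $\varphi(u)=\sum_i\log\cosh u_i$ gives the logistic loss.

An unrolled network replaces the minimizer by the output $z_T$ of $T$ solver iterations (Gregor & LeCun, 2010). Backpropagation then passes through the code Jacobian $J_T=\partial z_T/\partial D$. Tolooshams & Ba (2022) analyze this scheme for ISTA under the name PUDLE. They assume that the Jacobian is bounded, and they obtain stable gradients when a good initialization lets the first layer identify the support. Without support identification, Malézieux et al. (2022) observe unstable gradients and recommend shallow networks or truncated backpropagation.

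Much of the appeal of unrolling is that momentum, learned steps and skip connections can outperform ISTA at equal depth. This raises the question of whether a network can be both faster than ISTA and stable under backpropagation, with no assumption on the current dictionary. Our contributions are:

- **A lower bound for all gradient networks.** Any network that reaches the loss through values and gradients pays for its speed-up exponentially in its Jacobian (Theorem 4.1). With a Jacobian polynomial in $T$, the error is at least of order $1/(T\log T)$.
- **A matching network.** ISTA with a few evenly spaced momentum steps attains the bound over the whole range from ISTA to FISTA (Theorem 4.2).
- **Instability for standard losses.** For fixed-step networks, the lower bound already holds for the logistic loss (Theorem 4.3). On the lasso, FISTA has an exponentially large Jacobian and reconstruction-loss gradient (Theorem 4.4).
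- **Stable acceleration.** A network that treats $D$ and $\varphi$ separately has error $2/T^2$ and normalized Jacobian at most $6T^2$, which is the optimal order for that error (Theorem 5.1).

## 2 Related Works

Derivatives of unrolled solvers are known to converge under strong convexity, contraction or support identification (Ablin et al., 2020; Bolte et al., 2022; Mehmood & Ochs, 2024). Bolte et al. also show that derivatives of the heavy-ball method can diverge. Scieur et al. (2022) describe a trade-off between speed and transient Jacobian error on quadratics.

The closest result is that of Attia & Koren (2021), who prove that Nesterov's method is exponentially unstable on smooth convex losses. Like them, we exploit curvature that changes between iterates. Their theorem concerns one method. The general trade-offs of Devolder et al. (2014) and Chen et al. (2018) force only polynomial growth of errors. Moreover, at a prescribed perturbation size, regularization reconciles stability with acceleration up to logarithmic factors (Attia & Koren, 2022). Backpropagation measures infinitesimal perturbations, for which we show that no such repair exists. Lessard & Seiler (2020) prove limits on acceleration for linear time-invariant methods with sector-bounded gradients. We require convergence only on convex losses, and we allow nonlinear, time-varying methods.

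Our lower bound uses the Chebyshev argument of Nemirovsky (1992), a restriction of multi-affine polynomials in the spirit of Minsky & Papert (1969), and Haar conditioning as in Rangan et al. (2019). The matching network follows the idea of accelerating an inner solver (Lin et al., 2015), and its rate follows from the argument of Beck & Teboulle (2009).

The iteration in Section 5 and its convergence rate are known. It is an accelerated primal–dual method (Chambolle & Pock, 2016). For least squares it reduces to a scheme of Auslender & Teboulle (2006); see also Lan & Zhou (2018). Bogensperger et al. (2022) differentiate primal–dual iterations under strong convexity. Our contribution there is the unconditional Jacobian bound and the separation from FISTA.

## 3 Preliminaries

Fix $\lambda\ge0$. Unmarked norms are Euclidean or operator norms, and $\|J_T\|=\sup_{\|\Delta\|_F\le1}\|J_T\Delta\|$. We write $\nabla\mathcal L$ for the gradient in $z$, and $\mathcal P_b$ for soft thresholding at level $b$. An *instance* is a triple $(\varphi,D,x)$, of any dimensions, that satisfies the following.

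**Assumption 3.1 (Smooth convex loss).** The function $\varphi$ is $C^2$, with $0\preceq\nabla^2\varphi\preceq I$ and $\nabla\varphi(0)=0$.

**Assumption 3.2 (Normalization).** We have $\|D\|\le1$, and $F$ has a minimizer. The minimizer of least norm is denoted by $\hat z$.

The bound on $D$ normalizes the ISTA step size to one.

**Definition 3.1 (Accuracy and stability).** An encoder is *$\varepsilon$-accurate* if on every instance
$$F(z_T)-F(\hat z)\le\varepsilon\|\hat z\|^2.$$
It is *$M$-stable* if on every instance at which $J_T$ exists
$$\|J_T\|\le M(\|x\|+\|\hat z\|).$$

**Definition 3.2 (Gradient network).** A gradient network of depth $T$ has, for each $p$, a starting point $y_1\in\mathbb R^p$ and maps $\Phi_1,\dots,\Phi_T$. It computes
$$\omega_t=\big(\mathcal L_x(y_t,D),\nabla\mathcal L_x(y_t,D)\big),\qquad y_{t+1}=\Phi_t(\omega_1,\dots,\omega_t),\qquad z_T=y_{T+1}.$$
Each $\Phi_t$ is continuous and agrees at every point with one of finitely many $C^1$ maps, called its *pieces*.

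This class contains ISTA, FISTA, and their variants with learned steps, thresholds and skip connections. Each $\Phi_t$ may also be an arbitrary ReLU network of any size. Some continuity is needed for the Jacobian to be meaningful, since rounding the output would make it zero almost everywhere.

## 4 Speed and Stability of Gradient Networks

All proofs are in Appendix A.

### 4.1 Lower bound

**Theorem 4.1 (Acceleration forces instability).** Let $M\ge T$ and
$$k=\min\{T,\lceil\log_2(4M/T)\rceil\}.$$
If a gradient network of depth $T$ is $\varepsilon$-accurate and $M$-stable, then
$$\varepsilon\ge\frac1{1440\,kT}.$$
It suffices that the two properties hold for $p=(k+1)\lceil3k^2M\rceil$ and $m=p+1$.

The proof rests on a difference between the two passes. The forward pass depends on values and gradients at the query points. The backward pass also depends on the Hessians there, and these can be changed independently without changing the forward pass. The Jacobian is affine in each Hessian, so stability bounds a multi-affine polynomial on a cube. This forces its high-order coefficients to be small. On eigenvalues below about $k/T$, the network then behaves like a polynomial of degree $k$, although it has $T$ layers. Such a polynomial cannot have error below order $(k/T)/k^2$.

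### 4.2 A matching network

Fix $1\le k\le T$ and let $n=\lfloor T/k\rfloor$. Let $\mathcal B$ denote $n$ consecutive ISTA layers $u\mapsto\mathcal P_\lambda(u-\nabla\mathcal L_x(u,D))$.

**Algorithm 1 (Intermittent momentum).** Set $z^{(0)}=y^{(1)}=0$. For $i=1,\dots,k$, compute
$$z^{(i)}=\mathcal B(y^{(i)}),\qquad y^{(i+1)}=z^{(i)}+\tfrac{i-1}{i+2}\big(z^{(i)}-z^{(i-1)}\big).$$
Output $z^{(k)}$.

The case $k=1$ is ISTA, and $k=T$ is FISTA.

**Theorem 4.2 (Matching upper bound).** Algorithm 1 is $\frac4{kT}$-accurate and $(2\cdot3^kT)$-stable.

Taking $k=\min\{T,\lfloor\log_3(M/2T)\rfloor\}$ and combining the two theorems gives the main result.

**Corollary 4.1 (Speed–stability trade-off).** For $M\ge6T$, the optimal accuracy of an $M$-stable gradient network of depth $T$ is, up to absolute constants,
$$\frac1{T\min\{T,\log(M/T)\}}.$$

| Allowed Jacobian $M$ | Optimal error | Number of blocks $k$ |
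|---|---|---|
| $\Theta(T)$ | $\Theta(1/T)$ | $1$ |
| $T^c$, with $c>1$ | $\Theta(1/(T\log T))$ | $\Theta(\log T)$ |
| $\exp(T^a)$, with $0<a\le1$ | $\Theta(T^{-1-a})$ | $\Theta(T^a)$ |

### 4.3 Standard losses

The losses in the proof of Theorem 4.1 are built for the given network. For common architectures, the logistic loss is enough. Call a network *fixed-step* if, at $\lambda=0$, it takes the form
$$y_1=0,\qquad y_{t+1}=-\sum_{s\le t}\eta_{t,s}\nabla\mathcal L_x(y_s,D),$$
with scalars $\eta_{t,s}$ that do not depend on the instance, and $\eta_{t,t}\ne0$.

**Theorem 4.3 (Logistic loss).** Let $\lambda=0$, and let $M,k$ be as in Theorem 4.1. If a fixed-step network is $\varepsilon$-accurate and $M$-stable on logistic instances with $x\in(-1,1)^m$, then $\varepsilon\ge1/(2880\,kT)$.

For the lasso the Hessian is constant, but changing supports can play the same role. Following Tolooshams & Ba (2022), let $g_T^{\text{ae-ls}}$ be the gradient of $D\mapsto\frac12\|x-Dz_T(D)\|^2$.

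**Theorem 4.4 (FISTA on the lasso).** There is an absolute constant $c>0$ such that, for every sufficiently large $T$, there is a lasso instance with $\lambda=1$, $p=T+1$, $cI\preceq D^{\mathsf T}D\preceq I$ and $\|x\|\le\sqrt T/c$ on which FISTA satisfies
$$\min\big\{\|J_T\|,\ \|g_T^{\text{ae-ls}}\|\big\}\ge c\,(3/2)^{T/3}.$$

Thus neither good conditioning nor the reconstruction loss protects a FISTA encoder.

## 5 A Stable Accelerated Network

Theorem 4.1 treats the loss as a black box. Dictionary learning offers more structure, because a network can apply $D$, $D^{\mathsf T}$ and a nonlinearity derived from $\varphi$ separately. Let $\alpha_t=t/2$ and $A_t=\sum_{s\le t}\alpha_s=t(t+1)/4$.

**Algorithm 2 (Primal–dual encoder).** Set $v_{-1}=v_0=0$ and $w_0=0$. For $t=1,\dots,T$, define $u_t$ and $w_t=\nabla\varphi(u_t)-x$ by
$$\alpha_tu_t+A_{t-1}(w_t-w_{t-1})=D\big(\alpha_tv_{t-1}+\alpha_{t-1}(v_{t-1}-v_{t-2})\big), \tag{2}$$
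and set
$$v_t=\mathcal P_{\alpha_t\lambda}\big(v_{t-1}-\alpha_tD^{\mathsf T}w_t\big).$$
Output $z_T=A_T^{-1}\sum_{t\le T}\alpha_tv_t$.

Solving (2) amounts to evaluating a proximal map of $\varphi$. For separable losses, including the logistic loss, this is a coordinatewise activation function.

**Theorem 5.1 (Stable acceleration).** Algorithm 2 is $\frac2{T(T+1)}$-accurate and $6T^2$-stable. Conversely, suppose that an encoder is locally Lipschitz in $D$, and is $\varepsilon$-accurate and $M$-stable on lasso instances, with $0<\varepsilon<1/8$. Then $M\ge1/(16\varepsilon)$.

The upper bounds in Theorems 4.2 and 5.1 also hold for automatic differentiation at kinks, for any choice of threshold derivative in $[0,1]$.

For the lasso, put $\theta_t=2/(t+1)$. Summing (2) gives $u_t=Dy_t$, and Algorithm 2 becomes
$$\begin{aligned}
y_t&=(1-\theta_t)z_{t-1}+\theta_tv_{t-1},\\
v_t&=\mathcal P_{\alpha_t\lambda}\big(v_{t-1}-\alpha_tD^{\mathsf T}(Dy_t-x)\big),\\
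z_t&=(1-\theta_t)z_{t-1}+\theta_tv_t.
\end{aligned}$$
The essential difference from FISTA is that the threshold acts on $v_t$, whereas FISTA thresholds $z_t$. This lowers the worst-case Jacobian from exponential to quadratic in depth. The reason is that the energy estimate for Algorithm 2 uses only the monotonicity of each threshold, a property that survives differentiation. There is no conflict with Theorem 4.1, which requires stability on non-quadratic losses too.

## 6 Conclusions

For networks built from gradient evaluations, the logarithm of the Jacobian amplification is proportional to the speed-up over ISTA, and intermittent momentum achieves the best trade-off. No choice of learned parameters improves it in the worst case. Dictionary learning has enough structure to escape this limit: a primal–dual encoder attains the accelerated rate with a Jacobian of the smallest possible order, for every dictionary met during training.

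## A Appendix - proofs

### A.1 Basic lemmas

We use three standard facts.

**(F1)** A continuous selection of finitely many $C^1$ maps is locally Lipschitz (Scholtes, 2012).

**(F2)** Two locally Lipschitz maps that agree on a measurable set have the same derivative almost everywhere on that set.

**(F3)** Let $O$ be a Haar orthogonal matrix. Reveal finitely many products $Oy$ or $O^{\mathsf T}y$, where each $y$ depends on earlier products and on randomness independent of $O$. Let $W$ be the subspace on which these products determine $O$. Conditionally on the revealed information, $O|_{W^\perp}$ is a uniformly random isometry onto $(OW)^\perp$ (Rangan et al., 2019). This follows by induction from the fact that, given one column of a Haar matrix, the others form a uniform orthonormal basis of its complement.

**Lemma A.1 (Extrapolation).** Let $k\ge1$, $\Lambda>0$ and $\mu_j=\Lambda\sin^2\frac{(2j+1)\pi}{4k+2}$ for $0\le j\le k$. There are positive weights $\pi_j$, summing to one, with the following property. If $Q$ is a polynomial of degree less than $k$, and reals $q_j$ satisfy $(2k+1)\Lambda|q_j-Q(\mu_j)|\le\frac12$ for all $j$, then
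$$\sum_j\pi_j\mu_j(1-\mu_jq_j)^2\ge\frac{\Lambda}{36k^2}.$$

*Proof.* By Lagrange interpolation, $r(0)=\sum_jc_jr(\mu_j)$ for every polynomial $r$ of degree at most $k$. Here $c_j=\prod_{i\ne j}\mu_i/(\mu_i-\mu_j)$ has sign $(-1)^j$. Apply this to the polynomial defined by $r(\Lambda\sin^2\phi)=\sin((2k+1)\phi)/\sin\phi$. We get
$$Z:=\sum_j\frac{|c_j|}{\sqrt{\mu_j}}=\frac{2k+1}{\sqrt\Lambda},\qquad\text{and hence}\qquad\sum_j|c_j|\le2k+1.$$
Set $\pi_j=|c_j|/(Z\sqrt{\mu_j})$. Taking $r(\mu)=1-\mu Q(\mu)$ and using Cauchy–Schwarz,
$$1\le\tfrac12+\sum_j|c_j|\,|1-\mu_jq_j|\le\tfrac12+Z\Big(\sum_j\pi_j\mu_j(1-\mu_jq_j)^2\Big)^{1/2}.$$
The claim follows from $2k+1\le3k$. ∎

**Lemma A.2 (Averaging over rotations).** Let $\Gamma$ be a matrix-valued polynomial of degree less than $k$ in the entries of a symmetric $n\times n$ matrix. Let $U$ be Haar with columns $u_i$, and fix $\nu\in\mathbb R^n$. There is a polynomial $Q$ of degree less than $k$, depending on $\Gamma$ and $\nu$, such that
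$$\mathbb E\big[u_i^{\mathsf T}\,\Gamma\big(U\operatorname{diag}(\nu)U^{\mathsf T}\big)\,u_i\big]=Q(\nu_i)\qquad\text{for every }i.$$

*Proof.* For $i=1$, the left side is a polynomial in $\nu$ of degree less than $k$, symmetric in $\nu_2,\dots,\nu_n$. It is therefore a polynomial in $\nu_1$ and the power sums $s_r-\nu_1^r$, where $s_r=\sum_{i=1}^n\nu_i^r$. Its degree is less than $k$ when the $r$-th power sum has weight $r$. Expanding gives a polynomial in $\nu_1$ of degree less than $k$ whose coefficients depend only on the $s_r$. The columns of $U$ are exchangeable, so the same polynomial serves for every $i$. ∎

### A.2 Lower bound proof details

Fix an $M$-stable gradient network and a dimension $p$.

Let $\mathcal U$ be the set of $C^2$ functions $f$ on $\mathbb R^p$ with $\delta I\preceq\nabla^2f\preceq(1-\delta)I$ for some $\delta>0$. Give it the topology of locally uniform convergence of $f$ and $\nabla f$. Running the network on the loss $f$ produces a *transcript* $\omega(f)=(\omega_1,\dots,\omega_T)$. By induction on $t$, the transcript and the queries $y_t$ are continuous in $f$.

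**Embedding as an instance.** Given $f\in\mathcal U$ and $R>0$, take
$$\varphi(u,u_0)=f(u)-\langle\nabla f(0),u\rangle,\qquad x=(-\nabla f(0),R).$$
If $D$ has top block $D'\in\mathbb R^{p\times p}$ and last row $d^{\mathsf T}$, then
$$\mathcal L_x(z,D)=f(D'z)-R\langle d,z\rangle. \tag{3}$$
At $(D',d)=(I,0)$ this is an instance with loss $f$, and $\hat z$ does not depend on $R$. Varying $d$ *tilts* the loss by a linear function.

**The formal derivative.** A *selection* $\sigma$ chooses one piece $\Phi_t^\sigma$ for each $t$. It is *active* at $\omega$ if each chosen piece agrees with $\Phi_t$ there. Let $g_t$ be the gradient part of $\omega_t$. Given symmetric matrices $H_1,\dots,H_T$ and a vector $u$, set $\dot y_1=0$ and
$$\begin{aligned}
\dot\omega_t&=\big(\langle g_t,\dot y_t\rangle-\langle u,y_t\rangle,\ H_t\dot y_t-u\big),\\
\dot y_{t+1}&=\mathrm d\Phi_t^\sigma(\omega_1,\dots,\omega_t)[\dot\omega_1,\dots,\dot\omega_t].
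\end{aligned}\tag{4}$$
When $H_t=\nabla^2f(y_t)$, this is the chain rule for the tilt $f-s\langle u,\cdot\rangle$ at $s=0$.

Let $\Psi^\sigma_\omega(H)$ be the matrix of $u\mapsto\dot y_{T+1}$ when every $H_t$ equals $H$. It is a polynomial of degree at most $T-1$ in $H$, with coefficients continuous in $\omega$. Write $\Psi^\sigma_{\omega,j}$ for its homogeneous part of degree $j$.

**Lemma A.3 (Stability bounds the coefficients).** For every $f_0\in\mathcal U$ there is a selection $\sigma$, active at $\omega=\omega(f_0)$, such that for all $0\preceq H\preceq I$ and all $j$,
$$\|\Psi^\sigma_\omega(H)\|\le M,\qquad\|\Psi^\sigma_{\omega,j}(H)\|\le M\frac{(2T)^j}{j!}. \tag{5}$$

*Proof.* **Step 1: a regular open set.** The sets $\{f:\sigma\text{ is active at }\omega(f)\}$ form a finite closed cover of $\mathcal U$. So every neighborhood of $f_0$ contains a nonempty open set on which one selection $\sigma$ is active.

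In that open set, choose $f$ with the largest number of distinct queries. Distinct queries stay distinct near $f$. By maximality, equal queries stay equal. Hence $f$ has an open neighborhood $\mathcal V$ on which $\sigma$ is active and the pattern of equalities among $y_1,\dots,y_T$ is constant. Let $\mathcal N$ be the set of indices at which a point is queried for the first time.

**Step 2: the Hessians are free.** Choose any matrices $0\prec H_t\prec I$ for $t\in\mathcal N$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. For each $t\in\mathcal N$, add to $f$ the function
$$\tfrac12\,\chi\!\Big(\tfrac1\Theta\log\tfrac r{\|w\|}\Big)\,w^{\mathsf T}B_tw,\qquad w=z-y_t,\quad B_t=H_t-\nabla^2f(y_t).$$
Call the result $\tilde f$. Each added term is supported in $\|w\|\le r$, has $C^1$ norm $O(r)$, and has Hessian $\chi B_t+O(1/\Theta)$. For small $r$ the supports are disjoint. On each of them,
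$$\nabla^2\tilde f=(1-\chi)\nabla^2f(y_t)+\chi H_t+O(1/\Theta)+o(1)\qquad(r\to0).$$
Thus $\tilde f\in\mathcal V$ for large $\Theta$ and small $r$. Values and gradients at the queries are unchanged, so $\omega(\tilde f)=\omega(f)$, while $\nabla^2\tilde f(y_t)=H_t$.

**Step 3: a bounded multi-affine map.** Embed $\tilde f$ by (3). For $D$ near $(I,0)$ the loss stays in $\mathcal V$. There the network coincides with its $C^1$ selection $\sigma$, so $J_T$ exists. Stability bounds the norm of the tilt derivative by $M(\|x\|+\|\hat z\|)/R$. Letting $R\to\infty$ bounds it by $M$.

If $y_t$ repeats an earlier query $y_s$, it continues to do so along the tilt, and so $\dot\omega_t=\dot\omega_s$. We may therefore compute the tilt derivative from (4), using this rule for $t\notin\mathcal N$. Each $H_t$ with $t\in\mathcal N$ now enters exactly once. The resulting matrix $\tilde\Psi((H_t)_{t\in\mathcal N})$ is thus affine in each $H_t$ separately.

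By continuity, $\|\tilde\Psi\|\le M$ whenever all $0\preceq H_t\preceq I$. Also $\tilde\Psi(H,\dots,H)=\Psi^\sigma_{\omega(f)}(H)$, since both are polynomials that equal the tilt derivative for $0\prec H\prec I$.

Fix $0\preceq H\preceq I$ and expand
$$\tilde\Psi\big((s_tH)_{t\in\mathcal N}\big)=\sum_{S\subseteq\mathcal N}C_S\prod_{t\in S}s_t.$$
By inclusion–exclusion, $C_S$ is a signed sum of $2^{|S|}$ values at points of $\{0,1\}^{\mathcal N}$. Hence $\|C_S\|\le2^{|S|}M$. The part of degree $j$ has norm at most $\binom Tj2^jM$, which proves (5) at $\omega(f)$.

**Step 4: passing to the limit.** Take a sequence of such $f$ converging to $f_0$, and a subsequence with constant $\sigma$. Both activity and (5) pass to the limit. ∎

Activity and (5) are closed conditions on $\omega$ alone. We order the selections and always use the first one that meets them. This defines a polynomial $\Psi_\omega$ as a measurable function of the transcript.

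**Proof of Theorem 4.1.** Put $\Lambda=k/(20T)$, $N=\lceil3k^2M\rceil$ and $p=(k+1)N$. Take $\mu_j,\pi_j$ from Lemma A.1.

**Step 1: a random quadratic.** Let $E_0,\dots,E_k$ be the projections onto disjoint blocks of $N$ coordinates. For a Haar matrix $O$, set
$$P_j=O^{\mathsf T}E_jO,\qquad H=\sum_j\mu_jP_j.$$
Let $\zeta$ be an independent centered Gaussian with covariance $\frac{\rho^2}N\sum_j\pi_jE_j$. Put $z^\circ=O^{\mathsf T}\zeta$ and $b=Hz^\circ$. Run the network on
$$f(z)=\tfrac12z^{\mathsf T}Hz-\langle b,z\rangle,$$
which lies in $\mathcal U$. The optimality condition for $\hat z$ gives $\|\hat z-z^\circ\|\le\lambda\sqrt p/\mu_0$. Accuracy gives
$$f(z_T)-f(z^\circ)\le\varepsilon\|\hat z\|^2+\lambda\|z^\circ\|_1.$$
Since $\mathbb E\|z^\circ\|^2=\rho^2$, we obtain
$$\sum_j\mu_j\,\mathbb E\|P_j(z_T-z^\circ)\|^2\le2\varepsilon\rho^2+O(\rho)\qquad(\rho\to\infty). \tag{6}$$

**Step 2: accuracy constrains the average derivative.** Fix $O$. By (F1), the map $b\mapsto z_T$ is locally Lipschitz. On the set of $b$ where a given selection is used, it agrees with the $C^1$ map obtained by running that selection. By (F2), its derivative is $\Psi_\omega(H)$ almost everywhere. In particular it is $M$-Lipschitz.

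Define $q_j=\frac1N\mathbb E\operatorname{tr}(P_j\Psi_\omega(H))$. Gaussian integration by parts gives
$$\mathbb E\langle P_jz^\circ,z^\circ-z_T\rangle=\rho^2\pi_j(1-\mu_jq_j).$$
Since $\mathbb E\|P_jz^\circ\|^2=\rho^2\pi_j$, Cauchy–Schwarz and (6) yield
$$\sum_j\pi_j\mu_j(1-\mu_jq_j)^2\le2\varepsilon+O(1/\rho). \tag{7}$$

**Step 3: truncation.** Let $\Psi^{<k}_\omega$ be the sum of the parts of degree less than $k$. Apply (5) to $H/\Lambda$, and use $2T\Lambda=k/10$:
$$\|\Psi_\omega(H)-\Psi^{<k}_\omega(H)\|\le\tau:=M\sum_{j=k}^{T-1}\frac{(k/10)^j}{j!}.$$
If $k=T$, then $\tau=0$. Otherwise $M/T\le2^k/4$. The bound $j!\ge(j/e)^j$ gives $\tau\le\frac32\,3^{-k}M$. Since $k(2k+1)(2/3)^k\le8$ for every integer $k\ge1$, in both cases
$$(2k+1)\Lambda\tau\le\tfrac3{160}\,k(2k+1)(2/3)^k\le\tfrac14. \tag{8}$$

**Step 4: one scalar polynomial describes all eigenspaces.** Reveal $\zeta$ and the vectors $O^{\mathsf T}E_j\zeta$. Then, for $t=1,\dots,T$, reveal $Oy_t$ and the vectors $O^{\mathsf T}E_jOy_t=P_jy_t$. Each query is determined by earlier revelations. The final information $\mathcal F$ determines the transcript, and hence $\Psi_\omega$.

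The matrix $O$ is now known on
$$W=\operatorname{span}\{P_jz^\circ,\ P_jy_t:\ 0\le j\le k,\ 1\le t\le T\}.$$
This subspace is invariant under every $P_j$, and $H|_W$ is determined by $\mathcal F$. Let $\Pi$ be the projection onto $W^\perp$. Then $N_j=\operatorname{rank}(P_j\Pi)\ge N-T-1>0$. By (5),
$$\Big|\tfrac1N\operatorname{tr}\big(P_j\Psi_\omega(H)\big)-\tfrac1{N_j}\operatorname{tr}\big(P_j\Pi\,\Psi_\omega(H)\big)\Big|\le\frac{2M(T+1)}N.$$

By (F3), conditionally on $\mathcal F$, the matrix $H|_{W^\perp}$ is a Haar rotation of a fixed diagonal matrix in which $\mu_j$ has multiplicity $N_j$. Apply Lemma A.2, taking $\Gamma(X)$ to be the compression of $\Psi^{<k}_\omega(H|_W\oplus X)$ to $W^\perp$. It gives a polynomial $Q_{\mathcal F}$ of degree less than $k$ with
$$\mathbb E\Big[\tfrac1{N_j}\operatorname{tr}\big(P_j\Pi\,\Psi^{<k}_\omega(H)\big)\Bigm|\mathcal F\Big]=Q_{\mathcal F}(\mu_j)\qquad\text{for all }j.$$
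These values are bounded by $M+\tau$ and determine the polynomial. So $Q=\mathbb EQ_{\mathcal F}$ is a well-defined polynomial of degree less than $k$, and
$$|q_j-Q(\mu_j)|\le\tau+\frac{2M(T+1)}N.$$

**Step 5: conclusion.** By (8) and the choice of $N$,
$$(2k+1)\Lambda|q_j-Q(\mu_j)|\le\tfrac14+\tfrac{3k^2M}{5N}\le\tfrac12.$$
Lemma A.1 and (7) give $2\varepsilon+O(1/\rho)\ge\Lambda/(36k^2)=1/(720kT)$. Let $\rho\to\infty$. ∎

### A.3 Upper bound proof details

**Proof of Theorem 4.2.**

**Forward pass.** An ISTA layer $u\mapsto u^+$ satisfies, for every $w$,
$$F(u^+)-F(w)\le\tfrac12\big(\|u-w\|^2-\|u^+-w\|^2\big)$$
(Beck & Teboulle, 2009, Lemma 2.3). In particular, it increases neither $F$ nor the distance to $\hat z$. Summing over a block gives
$$F(\mathcal By)-F(w)\le\tfrac1{2n}\big(\|y-w\|^2-\|\mathcal By-w\|^2\big). \tag{9}$$

Let $\theta_i=2/(i+1)$ and $v^{(0)}=0$. Define $v^{(i)}$ by $z^{(i)}=(1-\theta_i)z^{(i-1)}+\theta_iv^{(i)}$. Then $y^{(i)}=(1-\theta_i)z^{(i-1)}+\theta_iv^{(i-1)}$. Put $\delta_i=F(z^{(i)})-F(\hat z)$, and apply (9) with $w=(1-\theta_i)z^{(i-1)}+\theta_i\hat z$. Convexity gives
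$$\delta_i\le(1-\theta_i)\delta_{i-1}+\tfrac{\theta_i^2}{2n}\big(\|v^{(i-1)}-\hat z\|^2-\|v^{(i)}-\hat z\|^2\big).$$
Since $\theta_1=1$ and $(1-\theta_i)/\theta_i^2\le1/\theta_{i-1}^2$, this telescopes to
$$2n\,\delta_i/\theta_i^2+\|v^{(i)}-\hat z\|^2\le\|\hat z\|^2. \tag{10}$$
With $n\ge T/(2k)$, we get $\delta_k\le4\|\hat z\|^2/(kT)$.

Each $y^{(i)}$ is a convex combination of the $v^{(j)}$. Hence every query lies within $\|\hat z\|$ of $\hat z$, and has norm at most $2\|\hat z\|$.

**Backward pass.** Let dots denote derivatives in a direction $\Delta$ with $\|\Delta\|_F\le1$. An ISTA layer gives
$$\dot u^+=S\big[(I-D^{\mathsf T}\nabla^2\varphi(Du)D)\,\dot u-e\big],\qquad e=\Delta^{\mathsf T}(\nabla\varphi(Du)-x)+D^{\mathsf T}\nabla^2\varphi(Du)\Delta u.$$
Here $S$ is diagonal with entries in $[0,1]$. This form covers one-sided derivatives and automatic differentiation at kinks.

We have $\|e\|\le E:=\|x\|+4\|\hat z\|$, so $\|\dot u^+\|\le\|\dot u\|+E$. Therefore $m_i=\max_{j\le i}\|\dot z^{(j)}\|$ satisfies $m_i\le3m_{i-1}+nE$, with $m_0=0$. Thus
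$$m_k\le\tfrac12\,3^knE\le2\cdot3^kT(\|x\|+\|\hat z\|).\qquad∎$$

### A.4 Standard losses

**Proof of Theorem 4.3.** We use two reductions.

First, replace a row $d^{\mathsf T}$ with datum $x_i$ by $n$ copies of $d^{\mathsf T}/\sqrt n$ with data $x_i/\sqrt n$. This preserves $\|D\|$ and $\|x\|$, and the new data lie in $(-1,1)$ for large $n$. The loss of these rows is
$$n\log\cosh\big(\langle d,z\rangle/\sqrt n\big)-x_i\langle d,z\rangle.$$
It converges locally in $C^2$ to $\frac12\langle d,z\rangle^2-x_i\langle d,z\rangle$. So we may use quadratic rows, by taking $n\to\infty$ before any other limit.

Second, append $n'$ zero rows with data $\frac12$. Perturbing each of them in the direction $u^{\mathsf T}/\sqrt{n'}$ tilts the loss, to first order, by $-\frac12\sqrt{n'}\langle u,z\rangle$. Letting $n'\to\infty$ shows that tilt derivatives are bounded by $M$.

Let $\Psi(\nu_2,\dots,\nu_T)=\dot y_{T+1}$ be defined by the scalar recursion
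$$\dot y_1=0,\qquad\dot y_{t+1}=-\sum_{s\le t}\eta_{t,s}(\nu_s\dot y_s-1).$$
It is affine in each $\nu_s$. On the loss $\frac12\mu z^2-z$, the network outputs $q(\mu)=\Psi(\mu,\dots,\mu)$. The minimizers of the approximating logistic losses converge to $1/\mu$, so accuracy gives
$$\mu\,(1-\mu q(\mu))^2\le2\varepsilon\qquad(0<\mu\le1). \tag{11}$$

Next take the loss $\frac12z^{\mathsf T}Gz-\rho\langle\mathbf1,z\rangle$ on $\mathbb R^T$, where $G$ is diagonal with distinct entries in $(0,\frac12]$. Write its queries as $\rho\bar y_t$. Because $\eta_{t,t}\ne0$, the entries of $\bar y_t$ for $t\ge2$ are the values of a polynomial of degree exactly $t-2$ at the entries of $G$. So $\bar y_2,\dots,\bar y_T$ are linearly independent.

Add one code coordinate and two logistic rows $(c^{\mathsf T}/\rho,\pm\frac12)$ with data zero. For large $\rho$, we still have $\|D\|\le1$. By symmetry, the new coordinate of every query is zero, and the mixed second derivatives vanish there. As $\rho\to\infty$, the queries divided by $\rho$ converge to $(\bar y_t,0)$. The curvature in the new coordinate at layer $t$ therefore tends to
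$$\tfrac12\operatorname{sech}^2\langle c,\bar y_t\rangle.$$
By linear independence, $c$ can be chosen to give any values in $(0,\frac12]$ for $t\ge2$. Tilting the new coordinate now shows that $|\Psi|\le M$ on $[0,\frac12]^{T-1}$.

As in Lemma A.3, the coefficient of $\mu^j$ in $q$ has magnitude at most $M(4T)^j/j!$. Take $\Lambda=k/(40T)$, and let $Q$ be the truncation of $q$ to degree less than $k$. On $[0,\Lambda]$ we have $|q-Q|\le\tau$, with the same $\tau$ as before, and (8) still holds. Lemma A.1 and (11) give $2\varepsilon\ge1/(1440kT)$. ∎

**Proof of Theorem 4.4.** Write $y_t,z_t$ for the FISTA iterates. Let $\mu\in[\frac14,\frac34]^T$ have distinct entries. For parameters $\gamma\in(0,\frac14)$, $\kappa>0$, $a\in\mathbb R^T$ and $a_0\in\mathbb R$, set
$$G=\begin{pmatrix}\operatorname{diag}\mu&\kappa a\\\kappa a^{\mathsf T}&\gamma\end{pmatrix},\quad b=\begin{pmatrix}\mathbf1+\mu\\1+\kappa a_0\end{pmatrix},\quad D=\begin{pmatrix}G^{1/2}\\0\end{pmatrix},\quad x=\begin{pmatrix}G^{-1/2}b\\1\end{pmatrix}.$$
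We will fix $\gamma$ as an absolute constant and choose $\kappa$ last. For small $\kappa$, we have $\frac\gamma2I\preceq G\preceq I$ and $\|x\|=O(\sqrt T)$.

**The first $T$ coordinates stay active.** Consider unpenalized FISTA on $\frac12\mu_j(z-1)^2$. By (10), all $v^{(i)}$ lie in $[0,2]$. Each $z_t$ is a convex combination of them with positive weight on $v^{(1)}=\mu_j$, so $z_t>0$. By induction, these are also the iterates of coordinate $j$ in our instance at $\kappa=0$.

The corresponding queries $\bar y_t\in\mathbb R^T$ are given by polynomials of degree exactly $t-1$ in $\mu_j$. Hence $\bar y_1=0$, and $\bar y_2,\dots,\bar y_T$ are linearly independent.

**The last coordinate can follow any activity pattern.** Let $w_t$ and $s_t$ be the last coordinates of $z_t$ and $y_t$, and let $y_t'$ be the rest of $y_t$. For small $\kappa$,
$$\frac{w_t}\kappa=\Big[(1-\gamma)\frac{s_t}\kappa+a_0-\langle a,y_t'\rangle\Big]_+,$$
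and $y_t'\to\bar y_t$ as $\kappa\to0$. The numbers $a_0-\langle a,\bar y_t\rangle$, for $1\le t\le T$, can be prescribed freely. Choose them successively so that the limiting brackets are nonzero and have any desired signs. These signs persist for small $\kappa$. Thus we can realize any pattern $m_t=\mathbf1\{w_t>0\}$ with no threshold at a kink.

**The derivative.** Differentiate in the bottom-right entry of $D$. As $\kappa\to0$, the derivatives of the first $T$ coordinates tend to zero. The last one tends to the solution of
$$\dot w_t=m_t\big((1-\gamma)\dot s_t+1\big).$$
Take $m_t=0$ for $t\le t_0$, and then repeat $(1,1,0)$, with $t_0\equiv T-2\pmod3$. Let $r_i$ be the value of $\dot w$ at the second step of period $i$, and let $r_0=0$. If $\beta,\beta'$ are the momentum coefficients used in the two active steps, then
$$r_{i}=B_i-C_ir_{i-1},\qquad B_i=1+(1-\gamma)(1+\beta'),\qquad C_i=(1-\gamma)^2\beta(1+\beta').$$
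As $\gamma\to0$ and $t_0\to\infty$, we have $(B_i,C_i)\to(3,2)$ uniformly in $i$. In this limit the sequence begins $0,3,-3,9$.

Fix $\gamma$ small, and take $t_0$ among three consecutive large constants, so that $C_i\ge1.9$ and $r_3\ge8$. For $i>3$, induction gives
$$|r_i|\ge1.9|r_{i-1}|-3\ge\tfrac32|r_{i-1}|.$$
Hence $|\dot w_T|\ge c\,(3/2)^{T/3}$.

Finally, as $\kappa\to0$, we have $w_T\to0$, and the last coordinate of $Gz_T-b$ tends to $-1$. The bottom-right entry of $g_T^{\text{ae-ls}}$ is $-w_T+\langle Gz_T-b,\dot z_T\rangle$, which therefore tends to $-\dot w_T$. Both bounds follow for small $\kappa$, after decreasing $c$. ∎

### A.5 Stable acceleration

**Lemma A.4 (Energy inequality).** Let $\|D\|\le1$. Suppose that arbitrary sequences $u_t,w_t,v_t,\xi_t$ satisfy (2), together with $v_{-1}=v_0$ and
$$v_t=v_{t-1}-\alpha_t(D^{\mathsf T}w_t+\xi_t). \tag{12}$$
Then for every $n$,
$$\tfrac12\|v_n\|^2+\sum_{t=1}^n\alpha_t\Big(\langle u_t,w_t\rangle-\tfrac12\|w_t\|^2+\langle\xi_t,v_t\rangle\Big)\le\tfrac12\|v_0\|^2.$$

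*Proof.* Put $d_t=v_t-v_{t-1}$ and
$$R_t(w)=\tfrac12A_t\|w\|^2+\alpha_t\langle Dd_t,w\rangle+\tfrac12\|d_t\|^2.$$
Since $\alpha_t^2\le A_t$ and $\|D\|\le1$, we have $R_t\ge0$. Also $R_0=0$. Let $\mathcal E_t=\frac12\|v_t\|^2+R_t(w_t)$.

The right side of (2) equals $\alpha_tDv_t-\alpha_tDd_t+\alpha_{t-1}Dd_{t-1}$. Take the inner product of (2) with $w_t$ and of (12) with $v_t$, and add. The terms $\alpha_t\langle Dv_t,w_t\rangle$ cancel. Using $2\langle a-b,a\rangle=\|a\|^2-\|b\|^2+\|a-b\|^2$, we obtain
$$\mathcal E_t-\mathcal E_{t-1}=-\alpha_t\Big(\langle u_t,w_t\rangle-\tfrac12\|w_t\|^2+\langle\xi_t,v_t\rangle\Big)-R_{t-1}(w_{t-1}-w_t).$$
Sum over $t$. ∎

**Proof of Theorem 5.1.** Write $\psi(u)=\varphi(u)-\langle x,u\rangle$ and $h=\lambda\|\cdot\|_1$. Algorithm 2 satisfies (12) with $\xi_t\in\partial h(v_t)$. For any fixed $w$, the shifted sequences
$$\big(u_t-D\hat z,\ \ w_t-w,\ \ v_t-\hat z,\ \ \xi_t+D^{\mathsf T}w\big) \tag{13}$$
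also satisfy (2) and (12). We apply Lemma A.4 three times.

**Bounded iterates.** Take $w=\hat w:=\nabla\psi(D\hat z)$, so that $-D^{\mathsf T}\hat w\in\partial h(\hat z)$. Cocoercivity of $\nabla\psi$ and monotonicity of $\partial h$ give
$$\langle u_t-D\hat z,w_t-\hat w\rangle\ge\|w_t-\hat w\|^2,\qquad\langle\xi_t+D^{\mathsf T}\hat w,v_t-\hat z\rangle\ge0.$$
The lemma yields $\|v_t-\hat z\|^2+\alpha_t\|w_t-\hat w\|^2\le\|\hat z\|^2$. Since $\alpha_t\ge\frac12$ and $\|\hat w\|\le\|x\|+\|\hat z\|$,
$$\|v_t-\hat z\|\le\|\hat z\|,\qquad\|w_t\|\le E:=\|x\|+3\|\hat z\|. \tag{14}$$

**Accuracy.** Take $w=\nabla\psi(Dz_T)$. Convexity and smoothness give
$$\psi(D\hat z)\ge\psi(u_t)+\langle w_t,D\hat z-u_t\rangle,$$
$$\psi(u_t)\ge\psi(Dz_T)+\langle w,u_t-Dz_T\rangle+\tfrac12\|w_t-w\|^2.$$
Also $\langle\xi_t,v_t-\hat z\rangle\ge h(v_t)-h(\hat z)$. For the sequences (13), the bracket in Lemma A.4 is therefore at least
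$$\psi(Dz_T)+h(v_t)-F(\hat z)+\langle w,D(v_t-z_T)\rangle.$$
Sum with weights $\alpha_t$. The last term cancels, and convexity of $h$ gives $A_T(F(z_T)-F(\hat z))\le\frac12\|\hat z\|^2$.

**Stability.** Differentiate in a direction $\Delta$ with $\|\Delta\|_F\le1$. The solution map of (2) is $C^1$ by the implicit function theorem. Set
$$e_t=\Delta\Big(v_{t-1}+\tfrac{\alpha_{t-1}}{\alpha_t}(v_{t-1}-v_{t-2})\Big),$$
so that $\|e_t\|\le4\|\hat z\|$ by (14). The sequences
$$\big(\dot u_t-e_t,\ \ \dot w_t,\ \ \dot v_t,\ \ \dot\xi_t+\Delta^{\mathsf T}w_t\big)$$
satisfy (2) and (12), with $\dot v_0=0$.

Since $\dot w_t=\nabla^2\varphi(u_t)\dot u_t$, we have $\langle\dot u_t,\dot w_t\rangle\ge\|\dot w_t\|^2$. Hence
$$\langle\dot u_t-e_t,\dot w_t\rangle-\tfrac12\|\dot w_t\|^2\ge-\tfrac12\|e_t\|^2.$$
Let $\dot s_t$ be the derivative of the threshold's input. Then $\dot v_t=S_t\dot s_t$ and $\alpha_t\dot\xi_t=(I-S_t)\dot s_t$, where $S_t$ is diagonal with entries in $[0,1]$. So $\langle\dot\xi_t,\dot v_t\rangle\ge0$, whatever the supports are.

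For $V=\max_{t\le T}\|\dot v_t\|$, the lemma now gives $V^2\le16A_T\|\hat z\|^2+2A_TEV$. Since $A_T\le T^2/2$,
$$\|\dot z_T\|\le V\le2A_TE+4\sqrt{A_T}\,\|\hat z\|\le6T^2(\|x\|+\|\hat z\|).$$

**Converse.** Take $D=(\sqrt{8\varepsilon},\delta)^{\mathsf T}$ and $x=(0,R)^{\mathsf T}$, with $0\le\delta\le\delta_0$ small enough that $\|D\|<1$. Then
$$\hat z=\frac{(\delta R-\lambda)_+}{8\varepsilon+\delta^2}.$$
Strong convexity and accuracy give $|z_T-\hat z|\le\hat z/2$. In particular, $z_T=0$ at $\delta=0$. For a locally Lipschitz map, an almost-everywhere derivative bound controls increments. Therefore
$$\frac{\delta_0R-\lambda}{2(8\varepsilon+\delta_0^2)}\le M\delta_0\Big(R+\frac{\delta_0R}{8\varepsilon}\Big).$$
Divide by $\delta_0R$. Letting $R\to\infty$ and then $\delta_0\to0$ gives $M\ge1/(16\varepsilon)$. ∎

## B Appendix - future works and limitations

**Beyond dictionary learning.** Theorem 4.1 includes $\lambda=0$, and its proof uses only linear tilts of the loss. It therefore applies to any differentiable first-order solver for smooth convex minimization, such as the inner solver of a bilevel problem.

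**Limitations.** The lower bounds are worst-case statements, and we have not estimated how often large Jacobians occur on natural data. Theorem 4.1 concerns the true Jacobian of the network. It does not cover truncated or implicit differentiation, and it does not assert that every training loss excites the unstable direction. The constants have not been optimized. Finally, a stable gradient does not by itself guarantee recovery of a generating dictionary.
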